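# Fourth-order Mond–Weir duality for semialgebraic set-valued optimization via smooth parametrization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how high the order of a Mond–Weir dual must be when convexity is dropped and the problem may be reparametrized. Every closed convex semialgebraic set is the image of a smooth hypersurface under a proper polynomial mapping such that, for every smooth convex objective, all fourth-order stationary points are global minimizers. If the set is compact, the hypersurface is diffeomorphic to a sphere. It follows that every finite-dimensional set-valued problem with compact semialgebraic graph has a fourth-order dual that satisfies weak duality without convexity, and strong duality whenever a Lagrange multiplier exists. Order three is not enough, even for a planar set. Any finite order can be reduced to four by adding variables that range over a noncompact set. For closed convex cones the least possible order is 1, 2, 4 or ∞, and we identify the four classes.

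*MSC:* 90C46; 90C26; 90C29; 14P10

*Keywords:* Set-valued optimization; Higher-order contingent derivative; Mond–Weir duality; Smooth parametrization; Semialgebraic set

## 1. Introduction

A dual problem is useful because each of its feasible points bounds the primal optimal value. The Mond–Weir dual [19] looks for such bounds among the stationary points of the Lagrangian. They are valid if these points are global minimizers, and this is usually ensured by some form of convexity. Conditions of higher order exclude more points. It is therefore natural to ask whether a sufficiently high order can take the place of convexity, and how high it has to be.

In [18], Mangasarian introduced second- and higher-order duals for nonlinear programs. In [24], Weir and Mond treated multiobjective problems under generalized convexity. In [9], Craven and Glover showed that a function is invex exactly when all its stationary points are global minimizers. For set-valued mappings, Sach and Craven [22] obtained first-order duality under invexity, and Li, Teo and Yang [16] formulated a dual of order $m$ through higher-order contingent derivatives. The theory in [16] assumes cone-convexity, under which first-order information already detects global minimizers.

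Higher order is known to help for certain nonconvex parametrizations of convex sets. In [7], Burer and Monteiro studied the factorization $YY^T$ for semidefinite programs. In [5], Boumal et al. proved that its second-order stationary points are optimal under regularity and rank assumptions. In [15], Levin et al. characterized the smooth parametrizations that send first- or second-order stationary points to stationary points. They asked about higher orders, and about obstructions to the existence of such parametrizations. In [14,17], nonglobal local minima of neural network losses are removed by adding variables, but minimizing sequences may then escape to infinity.

In this paper, we prove that four is the relevant order.

1. Every closed convex semialgebraic set has a proper polynomial parametrization whose fourth-order stationary points are global minimizers, for all smooth convex objectives at once. For a compact set the parameter space is diffeomorphic to a sphere (Theorem 4.1).
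2. If a closed convex set, semialgebraic or not, has a smooth parametrization with this property for linear objectives at some finite order, then it has one at order four. This construction does not preserve compactness (Theorem 4.2).
3. For a closed convex cone, the least order is 1 if it is a subspace, and otherwise 2 if its dual cone is spectrahedral. It is 4 for all remaining semialgebraic cones, and no finite order works for any other cone (Theorem 4.3).
4. A finite-dimensional set-valued problem with compact semialgebraic graph has a fourth-order Mond–Weir dual with weak and converse duality, and no convexity is required. Strong duality holds exactly at the solutions that have a Lagrange multiplier. For a scalar objective and a semialgebraic constraint cone, one redundant constraint makes such a multiplier exist (Theorems 5.1–5.3). Weak duality can fail at order three for every parametrization (Example 5.1).

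These are structural results. Testing fourth-order stationarity is NP-hard in general [2,20], and no efficient algorithm is claimed. The reparametrization cannot be dispensed with, since a nonglobal local minimizer is stationary of every order.

The main tool is that every pointed closed convex semialgebraic cone is the image of a homogeneous quartic mapping with no nontrivial zero. This may be compared with the representation of semialgebraic sets as Nash images of balls [8], with copositive lifts [6], and with the failure of semidefinite lifts [23]. Our proof uses a least-squares correction and a quadratic penalty, as in the exact penalty functions of Fletcher [11] and of Di Pillo and Grippo [10]. The idea of obtaining descent from a factor that equals zero appears in [7,12]. A link between third-order conditions and spectrahedra appears, for cubic polynomials, in [1].

Section 2 fixes the definitions and derives an obstruction at low orders. Section 3 constructs the quartic mapping. Section 4 proves the parametrization theorems, and Section 5 applies them to duality.

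## 2. Mathematical preliminaries and higher-order stationary points

All linear spaces are finite-dimensional and Euclidean. Smooth means $C^\infty$, and manifolds are second countable and have no boundary. We write $\operatorname{cone}A$ for the set of nonnegative linear combinations of points of $A$, and $K^+$ for the set of linear forms that are nonnegative on a cone $K$. A cone is *spectrahedral* if it has the form $\{w\mid A(w)\succeq0\}$, where $A$ is a linear mapping into symmetric matrices. Linear equations can be included in such a description. For standard facts on semialgebraic sets we refer to [4].

**Definition 2.1** ([3]). Let $F$ be a set-valued mapping and $y\in F(x)$. The *$m$th-order contingent derivative* is defined by
$$v\in D^{(m)}F(x,y,u_1,v_1,\dots,u_{m-1},v_{m-1})(u)$$
if there are $t_i\to0^+$ and $(u^i,v^i)\to(u,v)$ such that
$$y+t_iv_1+\dots+t_i^{m-1}v_{m-1}+t_i^mv^i\in F(x+t_iu_1+\dots+t_i^{m-1}u_{m-1}+t_i^mu^i).$$

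For a smooth mapping $\varphi$ on a manifold $M$, read in a chart at $p$, this says that $v_1,\dots,v_{m-1},v$ are the first $m$ Taylor coefficients of $\varphi(p+tu_1+\dots+t^mu)-\varphi(p)$.

**Definition 2.2.** A point $p$ is *stationary of order $m$* for a smooth function $h:M\to R$ if
$$D^{(j)}h(p,h(p),u_1,0,\dots,u_{j-1},0)(u)\subset R_+$$
for all $j\le m$ and all $u_1,\dots,u_{j-1},u$. Equivalently, $h(c(t))\ge h(p)-o(t^m)$ as $t\to0^+$ for every smooth curve $c$ with $c(0)=p$.

Local minimizers are stationary of every order. By Taylor's formula, stationarity of order one, two or three is expressed in any chart by the first one, two or three of the conditions
$$h'(p)=0,\qquad h''(p)\succeq0,\qquad h'''(p)(u,u,u)=0\quad\forall u\in\ker h''(p).\tag{1}$$

**Definition 2.3.** Let $\varphi:M\to R^n$ be smooth.

(i) $\varphi$ is *exact of order $m$* if, for every linear form $w$, each stationary point of order $m$ of $w\varphi$ is a global minimizer of $w\varphi$.

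(ii) $\varphi$ is *strongly exact of order $m$* if, for every smooth $h:R^n\to R$, each stationary point $p$ of order $m$ of $h\circ\varphi$ satisfies
$$h'(\varphi(p))(x-\varphi(p))\ge0\quad\forall x\in\varphi(M).$$

(iii) The *order* $\operatorname{ord}C$ of a nonempty closed convex set $C$ is the least $m$ for which some smooth mapping of a manifold onto $C$ is exact of order $m$. If there is no such $m$, then $\operatorname{ord}C=\infty$.

Strong exactness is the property called "$m\Rightarrow1$" in [15], when the image is convex. It implies that $p$ is a global minimizer of $h\circ\varphi$ whenever $h$ is convex. In particular, it implies exactness.

Let $\Delta_m(\varphi,p)$ be the convex cone generated by all
$$d\in D^{(j)}\varphi(p,\varphi(p),u_1,0,\dots,u_{j-1},0)(u),\qquad j\le m.$$
These are the vectors $d$ for which some smooth curve $c$ through $p$ satisfies
$$\varphi(c(t))=\varphi(p)+t^jd+O(t^{j+1}),\qquad 1\le j\le m.\tag{2}$$

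**Proposition 2.1.** *If $p$ is stationary of order $m$ for $h\circ\varphi$, then $h'(\varphi(p))\in\Delta_m(\varphi,p)^+$. Hence $\varphi$ is strongly exact of order $m$ provided that*
$$\varphi(M)-\varphi(p)\subset\Delta_m(\varphi,p)\quad\forall p\in M.\tag{3}$$

**Proof.** Along a curve satisfying (2), the function $h\circ\varphi$ changes by $t^jh'(\varphi(p))d+O(t^{j+1})$. □

Inclusion (3) is the counterpart of [16, Proposition 3.2], which is derived there from convexity. The next proposition limits what a given order can achieve.

**Proposition 2.2.** *Let $\varphi$ be exact of order $m$, let $p\in M$, and put*
$$\Lambda=\{w\mid w(x-\varphi(p))\ge0\ \ \forall x\in\varphi(M)\}.$$
*Then $\Lambda$ is semialgebraic. It is a subspace if $m=1$, and it is spectrahedral if $m\le3$.*

**Proof.** Let $\Lambda_j$ be the set of $w$ for which $p$ is stationary of order $j$ for $w\varphi$. Exactness gives $\Lambda=\Lambda_j$ for every $j\ge m$.

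The first $m$ Taylor coefficients of $w\varphi(p+tu_1+\dots+t^mu_m)$ are polynomials in $(w,u_1,\dots,u_m)$. So $\Lambda_m$ is semialgebraic by the Tarski–Seidenberg theorem. By (1), $\Lambda_1$ is a subspace and $\Lambda_2$ is spectrahedral.

Suppose that $m\le3$, so that the closed convex cone $\Lambda$ equals $\Lambda_3$. Take $w_0$ in its relative interior and put $H=\ker w_0\varphi''(p)$. If $w\in\Lambda$, then $w_0-\varepsilon w\in\Lambda$ for small $\varepsilon>0$. Hence
$$H\subset\ker w\varphi''(p),\qquad w\varphi'''(p)(u,u,u)=0\quad\forall u\in H.$$
These conditions are linear in $w$, so they hold on $\operatorname{span}\Lambda$.

Now let $w\in\Lambda_2\cap\operatorname{span}\Lambda$ and $t>0$. The Hessian of $(w+tw_0)\varphi$ is positive semidefinite with kernel $H$, and its cubic form vanishes on $H$. Thus $w+tw_0\in\Lambda_3=\Lambda$. Letting $t\to0$ gives $w\in\Lambda$. Therefore $\Lambda=\Lambda_2\cap\operatorname{span}\Lambda$, which is spectrahedral. □

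## 3. Quartic parametrizations of semialgebraic cones

We call a polynomial mapping $q$ a *regular system* if its zero set $W$ is a finite disjoint union of compact smooth submanifolds and
$$\ker q'(z)=T_zW\quad\forall z\in W.$$
In this case $\operatorname{dist}(z,W)\le c\|q(z)\|$ near $W$, for some constant $c$.

**Proposition 3.1.** *Every nonempty compact semialgebraic set $\Sigma$ is an affine image of the zero set of a regular system of degree at most two.*

**Proof.** By the finiteness theorem [4, Section 2.7], $\Sigma$ is a finite union of sets $\{g_1\ge0,\dots,g_k\ge0\}$. Each of them is a projection of the compact algebraic set $\{g_i=t_i^2,\ i=1,\dots,k\}$.

By resolution of singularities [13], for every real algebraic set $V$ there is a proper regular mapping from a nonsingular real algebraic set into $V$ whose image contains all nonsingular points of $V$. The remaining points lie in an algebraic set of smaller dimension. By induction on the dimension, $\Sigma$ is a finite union of images of compact nonsingular algebraic sets under regular mappings.

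Pass to the graphs of these mappings and form their disjoint union $W$. Then $\Sigma$ is a projection of $W$, and generators of the ideal of $W$ form a regular system. Finally, lower the degree by repeatedly introducing a new variable for a product of two variables. Each such step replaces $W$ by a graph over $W$ and preserves regularity. □

The next proposition gives a cubic mapping whose distance from $W$ is of second order in the residual of a quadratic system.

**Proposition 3.2.** *Let $q:R^s\to R^r$ be a regular system of degree at most two with zero set $W\ne\emptyset$. There are polynomial mappings $\hat q$ and $\zeta$ on a Euclidean space, of degrees at most two and three respectively, with the following properties.*

(i) *$\zeta$ maps the zero set of $\hat q$ onto $W$.*

(ii) *One component of $\hat q(\omega)$ is $\|\omega\|^2-R_0^2$, for a constant $R_0$.*

(iii) *There is $c>0$ such that $\operatorname{dist}(\zeta(\omega),W)\le c\|\hat q(\omega)\|^2$ for all $\omega$.*

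**Proof.** Put $A=q'(z)$, which is affine in $z$. Let $\omega=(z,B,U,V,t)$, where $B,U,V$ are matrices and $t$ is a scalar. Let $\hat q(\omega)=0$ be the system
$$\begin{gathered}q(z)=0,\qquad U=AB,\qquad V=BA,\\ UA=A,\qquad BU=B,\qquad U=U^T,\qquad V=V^T,\\ \|\omega\|^2=R_0^2.\end{gathered}$$
The matrix equations say that $B$ is the Moore–Penrose inverse of $A$. Since $A$ has locally constant rank on $W$, they determine $B,U,V$ as smooth functions of $z\in W$. Choose $R_0$ so large that the last equation has two nonzero roots $t$ for every $z\in W$. The zero set $\hat W$ of $\hat q$ then consists of two smooth graphs over $W$.

We claim that $\hat q$ is regular. Consider a vector in the kernel of $\hat q'$ at a point of $\hat W$. Its $z$-component lies in $T_zW$. Suppose that this component is zero, and let $H$ be the $B$-component. Linearizing the matrix equations shows that $AH$ and $HA$ are symmetric and that
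$$AHA=0,\qquad H=HAB+BAH.$$
Transposing $AH=(AB)AH$ gives $AH=AHAB=0$. Transposing $HA=HA(BA)$ gives $HA=BAHA=0$. Thus $H=0$, and the other components vanish as well. So the kernel has dimension at most $\dim T_zW$. It contains the tangent space of $\hat W$, and hence equals it. This proves the claim.

Define
$$\zeta(\omega)=z-Bq(z).$$
Properties (i) and (ii) are clear. To prove (iii), first let $\omega$ be near $\hat W$. Let $\omega^*\in\hat W$ be a nearest point and put $\delta=\|\omega-\omega^*\|$. By regularity, $\delta=O(\|\hat q(\omega)\|)$. Marking values at $\omega^*$ by a star, we have
$$\zeta(\omega)=z^*+(I-B^*A^*)(z-z^*)+O(\delta^2).$$
Here $I-B^*A^*$ is the orthogonal projection onto $\ker A^*=T_{z^*}W$. Hence $\operatorname{dist}(\zeta(\omega),W)=O(\delta^2)$, uniformly by compactness.

On a bounded set away from $\hat W$, the norm of $\hat q$ is bounded below, so (iii) holds there too. For large $\omega$, the left side of (iii) is $O(\|\omega\|^3)$, while $\|\hat q(\omega)\|^2\ge(\|\omega\|^2-R_0^2)^2$. □

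**Proposition 3.3.** *Let $\Sigma$ be a compact semialgebraic subset of a space $E$, contained in an affine hyperplane that misses the origin. Suppose that $K=\operatorname{cone}\Sigma$ has nonempty interior. There is a mapping $Q:R^k\to E$, whose components are homogeneous quartic polynomials, such that:*

(i) *$\Sigma\subset Q(R^k)$;*

(ii) *for $u\ne0$, either $Q(u)\in\operatorname{int}K$ or $Q(u)$ is a positive multiple of a point of $\Sigma$.*

*In particular, $Q(u)\in K\setminus\{0\}$ for $u\ne0$.*

**Proof.** Write $\Sigma=\pi(W)$ with $\pi$ affine, as in Proposition 3.1, and take $\hat q$ and $\zeta$ from Proposition 3.2. Fix $b\in\operatorname{int}K$ and put
$$P(\omega)=\pi(\zeta(\omega))+\kappa\|\hat q(\omega)\|^2b.$$
The zero set of $\hat q$ is mapped by $P$ onto $\Sigma$. If $\hat q(\omega)\ne0$, Proposition 3.2(iii) gives
$$P(\omega)=x+\|\hat q(\omega)\|^2(\kappa b+e),$$
where $x\in\Sigma$ and $\|e\|$ is bounded independently of $\omega$ and $\kappa$. For large $\kappa$, it follows that $P(\omega)\in\operatorname{int}K$.

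Since $\deg P\le4$, the formula $Q(\omega_0,\omega)=\omega_0^4P(\omega/\omega_0)$ defines a homogeneous quartic mapping. It satisfies (i), and it satisfies (ii) when $\omega_0\ne0$. For $\omega_0=0$ we have
$$Q(0,\omega)=\kappa\|\hat q_2(\omega)\|^2b,$$
where $\hat q_2$ is the quadratic part of $\hat q$. Proposition 3.2(ii) gives $\|\hat q_2(\omega)\|\ge\|\omega\|^2$, so (ii) holds in this case too. □

**Corollary 3.1.** *Every pointed closed convex semialgebraic cone is the image of a homogeneous quartic mapping with no nontrivial zero. Every closed convex semialgebraic cone is the preimage, under a linear mapping, of a cone of nonnegative quartic forms.*

**Proof.** For the first statement, apply Proposition 3.3 to a compact base of the cone, inside its linear span. For the second, write the given cone as $K^+$, and split $K$ into its lineality space $L$ and a pointed cone. Take $Q$ for the pointed part. For each vector $e$ of a basis of $L$, add $(t_1^4-t_2^4)e$ with two new variables. The resulting mapping $\tilde Q$ has image $K$, so $K^+=\{w\mid w\tilde Q\ge0\}$. □

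## 4. Parametrizations of order four

The mapping $Q$ has every direction of $K$ available at the origin, but other points may be nonglobal local minimizers of $wQ$. To remove them we add several copies of $Q$, together with a term that forces one copy to sit at the origin.

**Theorem 4.1.** *Let $C$ be a nonempty closed convex semialgebraic set. There are a smooth algebraic hypersurface $M$ of a Euclidean space and a proper polynomial mapping $\varphi$ of $M$ onto $C$ such that*
$$C-\varphi(p)\subset\Delta_4(\varphi,p)\quad\forall p\in M.\tag{4}$$
*In particular, $\varphi$ is strongly exact of order four. If $C$ is compact, then $M$ is diffeomorphic to a sphere.*

**Proof.** Write $C=C'+L$, where $L$ is the lineality space and $C'\subset L^\perp$. If $\varphi$ works for $C'$, then $(p,y)\mapsto\varphi(p)+y$ on $M\times L$ works for $C$. After restricting to the affine hull, we may therefore assume that $C\subset R^n$ has nonempty interior and contains no line.

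Let $E=R\times R^n$, let $\tau$ be the first coordinate, and identify $x\in R^n$ with $(1,x)$. The cone $K=\operatorname{cl}\operatorname{cone}C$ is pointed and semialgebraic and has nonempty interior. Moreover, $\tau\ge0$ on $K$ and $K\cap\{\tau=1\}=C$.

Take $Q$ from Proposition 3.3, applied to a compact base of $K$. Choose a basis $e_0,\dots,e_n$ of $E$ inside $\operatorname{int}K$, and put $b=e_0+\dots+e_n$ and $J=n+3$. For $p=(v,u_1,\dots,u_J)\in R^{n+1}\times(R^k)^J$, define
$$\Psi(p)=\sum_{i=0}^nv_i^2e_i+\sum_{j=1}^JQ(u_j)+\beta(p)\,b,\qquad\beta(p)=\prod_{j=1}^J\|u_j\|^8.\tag{5}$$

All terms in (5) lie in $K$. By Carathéodory's theorem, every point of $K$ is a sum of $n+1$ values of $Q$. Setting the remaining variables equal to zero shows that $\Psi$ maps onto $K$. Since $K$ is pointed and $Q$ has no nontrivial zero, $\Psi$ is proper.

We first compute $\Delta_4(\Psi,p)$ in two cases.

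*Case 1: $\beta(p)=0$.* Then some $u_j$ is zero. Replace it by $tu$, with $u\in R^k$ arbitrary. The value of $\Psi$ becomes
$$\Psi(p)+t^4Q(u)+O(t^8).$$
Since the values of $Q$ generate $K$, we obtain $K\subset\Delta_4(\Psi,p)$.

*Case 2: $\beta(p)>0$.* Varying $v_i$ shows that $e_i\in\Delta_2(\Psi,p)$, at first order if $v_i\ne0$ and at second order if $v_i=0$. Since $J>n+2$, there is a nonzero $\delta\in R^J$ with
$$\sum_{j}\delta_jQ(u_j)=0,\qquad\sum_j\delta_j=0.$$
Replace each $u_j$ by $(1+t\delta_j)^{1/4}u_j$. The sum of the $Q(u_j)$ does not change, while $\beta$ is multiplied by
$$\prod_j(1+t\delta_j)^2=1-t^2\|\delta\|^2+O(t^3).$$
Hence $-b\in\Delta_2(\Psi,p)$. The vectors $e_0,\dots,e_n,-b$ positively span $E$, so $\Delta_4(\Psi,p)=E$.

Now define
$$M=\{p\mid\tau\Psi(p)=1\},\qquad\varphi=\Psi|_M.$$
Then $\varphi$ is proper and maps onto $C$. For $\lambda>0$, put
$$\lambda*p=(\lambda^{1/2}v,\lambda^{1/4}u_1,\dots,\lambda^{1/4}u_J).$$
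The first two sums in (5) are multiplied by $\lambda$, and $\beta$ by $\lambda^{2J}$. Thus
$$\eta:=\frac{d}{d\lambda}\Psi(\lambda*p)\Big|_{\lambda=1}=\Psi(p)+(2J-1)\beta(p)b.$$
For $p\in M$ we have $\tau(\eta)\ge1$. So $M$ is a smooth hypersurface.

Fix $p\in M$, and let $c$ be a smooth curve through $p$ in the ambient space with
$$\Psi(c(t))=\Psi(p)+t^jd+O(t^{j+1}),\qquad j\le4.$$
By the implicit function theorem, there is a smooth function
$$\lambda(t)=1-t^j\frac{\tau(d)}{\tau(\eta)}+O(t^{j+1})$$
such that $\lambda(t)*c(t)\in M$. Along this curve,
$$\varphi=\varphi(p)+t^j\,\Pi d+O(t^{j+1}),\qquad\text{where }\ \Pi d=d-\frac{\tau(d)}{\tau(\eta)}\eta.$$
It follows that $\Pi\Delta_4(\Psi,p)\subset\Delta_4(\varphi,p)$.

In Case 1, $\eta=\varphi(p)$, and so $\Pi x=x-\varphi(p)$ for every $x\in C$. In Case 2, $\Pi E=\ker\tau$, which contains $C-\varphi(p)$. This proves (4), and strong exactness follows from Proposition 2.1.

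Finally, suppose that $C$ is compact. Then $\tau>0$ on $K\setminus\{0\}$. For $p\ne0$, the function $\lambda\mapsto\tau\Psi(\lambda*p)$ increases from $0$ to $\infty$ with positive derivative. Each such orbit therefore meets $M$ exactly once and transversally. The same is true of the unit sphere, so the two are diffeomorphic. □

**Remark 4.1.** Let $C=\operatorname{conv}\Sigma$, where $\Sigma$ is compact and semialgebraic but not necessarily convex. In the proof we may take $Q$ from Proposition 3.3 applied to $\Sigma$ itself.

Let $w$ be linear and nonconstant on $\Sigma$, and let $p$ be stationary of order four for $w\varphi$. The linear form on $E$ that extends $w-\min_\Sigma w$ is nonnegative on $K$, is positive on $\operatorname{int}K$, and vanishes at $\Psi(p)$. Hence $v=0$, and every nonzero $Q(u_j)$ is a positive multiple of a global minimizer of $w$ on $\Sigma$. Solutions of the nonconvex problem can thus be read off from $p$.

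If $\Sigma$ is already given as an affine image of the zero set of a regular system of $r$ quadratic equations in $s$ variables, no resolution of singularities is needed. In that case $k\le(s+r+1)^2$ and $\dim M\le(n+3)k+n$.

We next show that, up to added variables, no order above four is needed for any smooth data.

**Theorem 4.2.** *Let $\pi:N\to R^n$ be a smooth mapping on a manifold, let $C=\operatorname{cl}\operatorname{conv}\pi(N)$, and let $m\ge1$. There are an integer $k$ and a smooth mapping*
$$\varphi:N\times R^k\times\operatorname{ri}C\to C,\qquad\varphi(a,0,y)=\pi(a),$$
*with the following property. Suppose that $(a,u,y)$ is stationary of order four for $h\circ\varphi$, where $h$ is smooth, and that $w=h'(\varphi(a,u,y))$ is nonconstant on $C$. Then $u=0$, and $a$ is stationary of order $m$ for $w\pi$.*

*Consequently, if $\pi$ is exact of order $m$, then $\varphi$ is strongly exact of order four. Every nonempty closed convex set of finite order has order at most four.*

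**Proof.** We may assume that $C$ contains a ball with center $b$ and radius $\varepsilon>0$. Embed $N$ as a closed submanifold of some $R^s$, and let $\chi$ be a smooth retraction of a neighborhood onto $N$. For a positive smooth function $\rho$ on $N$, put
$$\gamma_a(\xi)=\pi\big(\chi(a+\rho(a)\xi)\big),\qquad\|\xi\|\le1.$$
Let $T_a$ be the Taylor polynomial of $\gamma_a$ at $0$ of degree $2m-1$. Using a partition of unity, choose $\rho$ so small that $\gamma_a$ is defined and
$$\|\gamma_a(\xi)-T_a(\xi)\|\le\varepsilon\|\xi\|^{2m}\qquad(\|\xi\|\le1).$$
Define
$$P_a(\xi)=(1-\|\xi\|^{2m})T_a(\xi)+\|\xi\|^{2m}b.$$
For $\|\xi\|\le1$, this is a convex combination of $\gamma_a(\xi)$ and a point of the ball. Hence
$$P_a(\xi)\in C,\qquad P_a(\xi)=\gamma_a(\xi)+O(\|\xi\|^{2m}).\tag{6}$$

Let $\nu(\xi)$ be the vector of all monomials of degree less than $4m$, including $1$. There is a linear mapping $L_a$, depending smoothly on $a$, with $L_a\nu(\xi)=(1,P_a(\xi))$. Apply Proposition 3.3 to $\Sigma=\{\nu(\xi)\mid\|\xi\|\le1\}$, and call the resulting mapping $Q$. Define $\varphi$ by requiring $(1,\varphi(a,u,y))$ to be a positive multiple of
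$$(1,\pi(a))+L_aQ(u)+\|u\|^8(1,y).$$
By (6), $\varphi$ takes values in $C$.

If $u\ne0$, the derivative of $\varphi$ with respect to $y$ is a nonzero multiple of the identity. Stationarity would then give $w=0$. Therefore $u=0$.

Given $\xi$ with $\|\xi\|\le1$, choose $u'$ with $Q(u')=\nu(\xi)$. Then
$$\varphi(a,tu',y)=\pi(a)+t^4\big(P_a(\xi)-\pi(a)\big)+O(t^8).$$
By Proposition 2.1, $wP_a(\xi)\ge w\pi(a)$. It follows from (6) that
$$w\gamma_a(\xi)\ge w\pi(a)-O(\|\xi\|^{2m}).$$
For a smooth curve $c$ in $N$ through $a$, take $\xi=(c(t)-a)/\rho(a)$. This gives $w\pi(c(t))\ge w\pi(a)-O(t^{2m})$, so $a$ is stationary of order $m$ for $w\pi$.

If $\pi$ is exact of order $m$, then $\pi(a)$ minimizes $w$ on $C$, which is the inequality required for strong exactness. That inequality is trivial when $w$ is constant on $C$. Finally, $\varphi$ is onto $C$ whenever $\pi$ is. □

**Theorem 4.3.** *For a closed convex cone $C$,*
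$$\operatorname{ord}C=\begin{cases}1&\text{if $C$ is a subspace},\\2&\text{if $C^+$ is spectrahedral and $C$ is not a subspace},\\4&\text{if $C$ is semialgebraic and $C^+$ is not spectrahedral},\\\infty&\text{if $C$ is not semialgebraic}.\end{cases}$$

**Proof.** Apply Proposition 2.2 at a preimage of the origin, where $\Lambda=C^+$. Order one forces $C$ to be a subspace. Order at most three forces $C^+$ to be spectrahedral. Finite order forces $C^+$, and hence $C$, to be semialgebraic.

Conversely, the identity mapping of a subspace is exact of order one, and semialgebraic cones have order at most four by Theorem 4.1.

Suppose that $C^+$ is spectrahedral and that $C$ is not a subspace. Let $L$ be the lineality space of $C$. Then
$$C^+=\{w\in L^\perp\mid A(w)\succeq0\}$$
has an interior point $w_0$ relative to $L^\perp$. The kernel of $A(w_0)$ lies in the kernel of every $A(w)$ with $w\in L^\perp$. After deleting it, we may assume that $A(w_0)\succ0$.

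The image of the positive semidefinite cone under the adjoint $A^*$ is then closed, and by duality it equals $C\cap L^\perp$. Thus
$$\varphi(y,Y)=y+A^*(YY^T),\qquad y\in L,\quad Y\text{ a square matrix},$$
maps onto $C$. Each $w\varphi$ is a polynomial of degree at most two, so its second-order stationary points are global minimizers. □

**Example 4.1.** Let $C$ be the cone of positive semidefinite $2\times2$ matrices with nonnegative entries. Its dual is the copositive cone, in which the ray through $\operatorname{diag}(1,0)$ is a face that is not exposed. All faces of a spectrahedral cone are exposed [21], so $\operatorname{ord}C=4$. Thus even this small semidefinite system has no smooth parametrization whose second- or third-order stationary points are optimal for all linear objectives. The exponential cone is not semialgebraic, so its order is $\infty$.

## 5. Higher-order Mond–Weir duality

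Let $S\subset Y$ and $D\subset Z$ be pointed closed convex cones with nonempty interiors. Let $F:X\to2^Y$ and $G:X\to2^Z$. Consider the problem
$$\text{(P)}\qquad\min\ F(x)\quad\text{s.t.}\quad G(x)\cap(-D)\ne\emptyset.$$
A pair $(x,y)$ is feasible if $x$ satisfies the constraint and $y\in F(x)$. It is a solution if no feasible pair $(x',y')$ has $y'-y\in-\operatorname{int}S$.

In Theorems 5.1–5.3 we assume that the graph
$$\Sigma=\{(x,y,z)\mid y\in F(x),\ z\in G(x)\}$$
is nonempty, compact and semialgebraic. It need not be convex or connected. Let $\varphi:M\to\operatorname{conv}\Sigma$ be given by Theorem 4.1, and let $f$ and $g$ be its components in $Y$ and $Z$. They depend only on $\Sigma$, and not on the cones or the multipliers. The Mond–Weir dual of order $m$ is
$$\begin{aligned}(\mathrm D_m)\qquad\max\quad&f(p)\\\text{s.t.}\quad&p\in M\text{ is stationary of order }m\text{ for }lf+\mu g,\\&\mu g(p)\ge0,\\&l\in S^+\setminus\{0\},\quad\mu\in D^+.\end{aligned}$$
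A feasible triple $(p,l,\mu)$ is a solution if no feasible triple $(p',l',\mu')$ has $f(p')-f(p)\in\operatorname{int}S$.

**Remark 5.1.** For $m=1$, this is the usual Mond–Weir dual of the parametrized problem. By Definition 2.2, the stationarity constraint is an inequality for contingent derivatives, as in [16]. The difference is that it is imposed on the Lagrangian along all critical directions, whereas [16] uses one fixed system of chords of the graph.

**Theorem 5.1** (*Weak duality*). *If $(x,y)$ is feasible for* (P) *and $(p,l,\mu)$ is feasible for $(\mathrm D_4)$, then*
$$ly\ge lf(p).$$

**Proof.** By Theorem 4.1, $p$ is a global minimizer of $lf+\mu g$. Since $\Sigma\subset\varphi(M)$,
$$ly'+\mu z'\ge lf(p)+\mu g(p)\ge lf(p)\quad\forall(x',y',z')\in\Sigma.\tag{7}$$
Take $(x',y')=(x,y)$ and $z'\in G(x)\cap(-D)$. Then $\mu z'\le0$, and the result follows. □

**Theorem 5.2** (*Strong duality*). *Let $(x_0,y_0)$ be a solution of* (P). *Then $(\mathrm D_4)$ has a solution with $f(p)=y_0$ if and only if there are $l\in S^+\setminus\{0\}$ and $\mu\in D^+$ such that*
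$$ly+\mu z\ge ly_0\quad\forall(x,y,z)\in\Sigma.\tag{8}$$
*Such multipliers exist in each of the following cases.*

(i) *The set $I=\{(y,z)\mid(x,y,z)\in\Sigma\}+S\times D$ is convex, and $G(x)\cap(-\operatorname{int}D)\ne\emptyset$ for some $x$ with $F(x)\ne\emptyset$.*

(ii) *$Y=R$, $S=R_+$ and $D$ is semialgebraic, and before the dual is formed, $G$ and $D$ are replaced by*
$$G_\alpha(x)=\{(z,\operatorname{dist}(z,-D)^\alpha)\mid z\in G(x)\}\qquad\text{and}\qquad D\times R_+,$$
*where $\alpha>0$ is a sufficiently small rational number. This replacement does not change the feasible pairs.*

**Proof.** Necessity of (8) follows from (7). Conversely, suppose that (8) holds, and take $z_0\in G(x_0)\cap(-D)$. Substituting $(x_0,y_0,z_0)$ in (8) gives $\mu z_0\ge0$, and so $\mu z_0=0$.

Choose $p$ with $\varphi(p)=(x_0,y_0,z_0)$. Inequality (8) extends to $\operatorname{conv}\Sigma$, so $p$ minimizes $lf+\mu g$ on $M$. Thus $(p,l,\mu)$ is feasible for $(\mathrm D_4)$. If a feasible triple $(p',l',\mu')$ had $f(p')-y_0\in\operatorname{int}S$, then $l'f(p')>l'y_0$. This would contradict Theorem 5.1.

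In case (i), the convex set $I$ is disjoint from $(y_0-\operatorname{int}S)\times(-\operatorname{int}D)$. Separation gives a nonzero $(l,\mu)\in S^+\times D^+$ satisfying (8). The strictly feasible point excludes $l=0$.

In case (ii), consider the continuous semialgebraic function $\max\{y_0-y,0\}$ on the original graph $\Sigma$. It vanishes wherever $\operatorname{dist}(z,-D)$ does. Since $\Sigma$ is compact, the Łojasiewicz inequality [4, Section 2.6] gives, for each sufficiently small rational $\alpha>0$, a constant $c>0$ with
$$y+c\operatorname{dist}(z,-D)^\alpha\ge y_0\quad\text{on }\Sigma.$$
The modified graph is compact and semialgebraic, and (8) holds for it with $l=1$ and $\mu=(0,c)$. □

**Theorem 5.3** (*Converse duality*). *Let $(p,l,\mu)$ be feasible for $(\mathrm D_4)$. Suppose that $f(p)\in F(x_0)$ and $G(x_0)\cap(-D)\ne\emptyset$ for some $x_0$. Then $(x_0,f(p))$ is a solution of* (P).

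**Proof.** If a feasible pair $(x,y)$ had $y-f(p)\in-\operatorname{int}S$, then $ly<lf(p)$. This contradicts Theorem 5.1. □

The last example shows that order four in Theorem 5.1 cannot be lowered by any other choice of smooth parametrization.

**Example 5.1.** Let
$$C=\{y\in R^2\mid|y_1|^{5/4}\le y_2\le1\}.$$
Take $X=Y=R^2$, $S=R^2_+$, $Z=R$ and $D=R_+$. Let $G(x)=\{0\}$, and let $F(x)=\{x\}$ for $x\in C$ and $F(x)=\emptyset$ otherwise. Let $f=(f_1,f_2)$ be any smooth mapping of a manifold onto $C$, let $g=0$, and choose $p$ with $f(p)=0$.

The function $f_2$ has a minimum at $p$, so it satisfies (1). Since $|f_1|\le f_2^{4/5}$, we also have $f_1'(p)=0$. Work in a chart and put $H=\ker f_2''(p)$. For $u\in H$ and any $u'$, we have $f_2(p+tu+t^2u')=O(t^4)$. Hence
$$f_1(p+tu+t^2u')=O(t^{16/5})=o(t^3).$$
The coefficient of $t^3$ therefore vanishes:
$$f_1''(p)(u,u')+\tfrac16f_1'''(p)(u,u,u)=0\quad\forall u'.$$
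So $H\subset\ker f_1''(p)$, and the cubic form of $f_1$ vanishes on $H$.

For small $\varepsilon>0$, the function $\varepsilon f_1+f_2$ therefore satisfies (1). With $l=(\varepsilon,1)$, the triple $(p,l,0)$ is feasible for the third-order dual formed from $(f,g)$. However, for small $t>0$ the point $y=(-t,t^{5/4})\in C$ satisfies
$$ly=-\varepsilon t+t^{5/4}<0=lf(p).$$
Thus the weak duality inequality fails at order three, and $\operatorname{ord}C=4$ by Theorem 4.1.

All normal cones of this planar set are polyhedral. So the necessary condition in Proposition 2.2 is not sufficient for sets other than cones. We do not know whether some closed convex set has order exactly three.
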